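# Containing Ellipsoids in Karmarkar's Algorithm: A Short Proof for Bounded Nondegenerate Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Todd showed that each iteration of Karmarkar's projective algorithm yields an ellipsoid containing all dual optimal solutions, and that the volumes tend to zero at least linearly when the primal feasible region is bounded and nondegenerate. We give a simpler proof under the same hypotheses. The analysis of determinants is replaced by one inequality, obtained from a single basic solution of an auxiliary linear program. This places each ellipsoid inside a ball of explicit radius, which falls by the factor $\exp(-1/5)$ every $n$ iterations, where $n$ is the number of variables.

## 1. Introduction

We give a short proof of Todd's theorem [7, Theorem 3.2] on the dual ellipsoids generated by Karmarkar's projective algorithm [6]. The argument also bounds the diameters of these ellipsoids explicitly.

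The setting is the variant of the algorithm used in [7]; see Anstreicher [1], Gay [4] and Ye and Kojima [11]. The primal and dual problems are

$$(P_0)\qquad \min\{c_0^Tx:\ A_0x=0,\ g_0^Tx=1,\ x\ge 0\},$$

$$(D_0)\qquad \max\{z:\ A_0^Ty+g_0z\le c_0\},$$

where $A_0$ is $m\times n$ of rank $m\ge1$, and $g_0\geq 0$ is nonzero. We suppose that the vector of ones, $x_0=e$, is feasible, and that a lower bound $z_0$ on the common optimal value $z_*$ is known. The feasible region of $(P_0)$ is *nondegenerate* if each of its points has at least $m+1$ positive components. Unmarked norms are Euclidean.

Iteration $k$ begins with a feasible $x_k>0$ and a bound $z_k\le z_*$, whose gap is $\gamma_k=c_0^Tx_k-z_k$. With $X_k=\operatorname{diag}(x_k)$, put $A=A_0X_k$, $c=X_kc_0$, $g=X_kg_0$, and

$$s(y,z)=c-zg-A^Ty,\qquad y(z)=(AA^T)^{-1}A(c-zg).$$

Then $(y,z)$ is dual feasible exactly when $s(y,z)\ge0$, and $s(y(z),z)$ is the projection of $c-zg$ onto the null space of $A$. Because $Ae=0$ and $g^Te=1$,

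$$e^Ts(y,z)=c_0^Tx_k-z\qquad\text{for all } y,z. \tag{1}$$

The next iterate is found as follows.

(i) If $(y(z_k),z_k)$ is dual infeasible, set $z_{k+1}=z_k$. Otherwise let $z_{k+1}$ be the largest $z$ for which $(y(z),z)$ is dual feasible (see Todd and Burrell [8]). Alternatively, as in [7], take the largest $z$ for which $(y(w),z)$ is dual feasible for some $w$.

(ii) Let $q=s(y(z_{k+1}),z_{k+1})$ and $\gamma'=e^Tq$. If $\gamma'=0$, stop, since $x_k$ is optimal by (1). Otherwise set
$$d=(\gamma'/n)e-q,\qquad p=d/\|d\|,\qquad \bar x=e+\alpha p.$$

(iii) Set $x_{k+1}=X_k\bar x/g^T\bar x$.

The step size is $\alpha=1/3$, or any $\alpha>0$ that keeps $\bar x>0$ and gives a value of $\phi(x_{k+1},z_{k+1})$ at least as small. Here

$$\phi(u,z)=(c_0-zg_0)^Tu\Big/\Big(\prod_j u_j\Big)^{1/n},$$

so that $n\ln\phi$ is Karmarkar's potential function.

Writing $\bar y=y(z_k)$, Todd's ellipsoid is

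$$E_k=\{y\in R^m:\ \|A^T(y-\bar y)\|^2\le\gamma_k^2-\|s(\bar y,z_k)\|^2\}; \tag{2}$$

see (18), (19) and (21) of [7]. (Numbered items in [7] refer to the technical report.) Let $\rho_k$ be the radius of a ball in $R^m$ with the same volume as $E_k$. The theorem says that $E_k$ contains the $y$-part of every dual optimal solution. It also says that, for a bounded nondegenerate feasible region, $\rho_k$ is dominated by a sequence that contracts by a fixed factor every $n$ iterations. Nondegeneracy is not repeated in Todd's statement, but it is assumed in the lemma on which that statement rests, and it cannot simply be omitted.

Todd obtained $E_k$ from two-sided bounds on $A^Ty$, using the construction of Burrell and Todd [3]. A quicker route to containment, through the norm of the slack vector, is due to Ye [9, 10], and we adopt it. Ye also interpreted the potential function as the logarithmic volume of an ellipsoid in the $n$-dimensional space of slacks; see Ye and Todd [12] for an analogue in path-following methods. That volume does not control the volume of $E_k$, which corresponds to an $m$-dimensional section.

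The simplest complete proof we know from earlier work therefore combines Ye's observation with Todd's analysis of $\rho_k$. That analysis expresses the volume through $\det AA^T$ and shows that the determinant never vanishes on the feasible region. It then uses continuity and compactness to keep the determinant away from zero (Todd credits a similar result to Kallio [5]). Finally, it needs a uniform bound on $e^Tx_k$ to make the gap converge.

Our contribution is to replace these steps by the inequality of Lemma 3.1. Like Todd, we pass to a solution with few positive components, which is Carathéodory's device. By choosing that solution to minimize a suitable linear function, we get the required estimate at once. No determinant or limiting argument is needed, and the factor $e^Tx_k$ cancels.

Section 2 proves the standard estimate for the gap, which [7] quotes; we include it to make the paper self-contained. Section 3 proves the theorem, and section 4 gives two examples that mark its limits. From linear programming we use only duality and the existence of optimal basic solutions.

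## 2. The Duality Gap

The argument in this section is Karmarkar's [6], with lower bounds treated as in [1, 8].

**Lemma 2.1.** *The iteration is well defined, and*

$$\gamma_k\le \frac{e^Tx_k}{n}\,\gamma_0\exp(-k/5n). \tag{3}$$

**Proof.** Weak duality gives $z_k\le z_{k+1}\le z_*$, so $0\le\gamma'\le\gamma_k$ by (1). Suppose $\gamma'>0$.

Some component of $q$ is nonpositive. This is clear if $(y(z_k),z_k)$ is infeasible. In the other case, $q>0$ would make $(y(z),z)$ feasible for some $z>z_{k+1}$, contrary to either choice in (i). Hence $\|d\|\ge\gamma'/n>0$.

Since $Ad=0$ and $e^Td=0$, we have $(c-z_{k+1}g)^Td=q^Td=-\|d\|^2$. For $\alpha=1/3$ the point $\bar x$ is positive, so $x_{k+1}$ is positive and feasible, and

$$(c-z_{k+1}g)^T\bar x=\gamma'-\|d\|/3\le\gamma_k\exp(-1/3n).$$

Also $\ln(1+t)\ge t-t^2$ for $|t|\le1/3$. With $e^Tp=0$ and $\|p\|=1$, this gives $\prod_j(1+p_j/3)\ge\exp(-1/9)$.

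The function $\phi$ is unchanged by positive scaling of its first argument, and $1/3-1/9>1/5$. Thus

$$\phi(x_{k+1},z_{k+1})\le\exp(-1/5n)\,\phi(x_k,z_k),$$

and the same holds for every other permitted step size. Now $\phi(x_0,z_0)=\gamma_0$, and the geometric mean of the components of $x_k$ is at most $e^Tx_k/n$. This proves (3). ∎

## 3. Dual Ellipsoids

Let $(y,z_*)$ be dual optimal. Then $s(y,z_k)\ge s(y,z_*)\ge0$, and by (1) the components of $s(y,z_k)$ sum to $\gamma_k$. As $s(\bar y,z_k)$ lies in the null space of $A$, Pythagoras' theorem gives

$$\|A^T(y-\bar y)\|^2+\|s(\bar y,z_k)\|^2=\|s(y,z_k)\|^2\le\gamma_k^2. \tag{4}$$

So $y\in E_k$.

To bound the size of $E_k$, let $a_1,\dots,a_n$ be the columns of the unscaled matrix $A_0$, and let

$$\delta=\min\{\|A_0v\|:\ v\ge0,\ e^Tv=1,\ v\text{ has at most } m \text{ positive components}\}.$$

This is the distance from the origin to the nearest of finitely many polytopes, namely the convex hulls of $m$ columns.

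If the feasible region is bounded and nondegenerate, then $\delta>0$. Indeed, suppose some $v$ as above had $A_0v=0$. If $g_0^Tv=0$, then $v$ would be a direction of unboundedness. If $g_0^Tv>0$, then $v/g_0^Tv$ would be feasible with at most $m$ positive components.

**Lemma 3.1.** *If $u\ge0$ and $A_0u=0$, then for every $h\in R^m$,*

$$\delta\,(e^Tu)\,\|h\|\le\sum_j|a_j^Th|\,u_j .$$

**Proof.** By homogeneity, take $e^Tu=\|h\|=1$. Minimize $\sum_j|a_j^Th|v_j$ over all $v\ge0$ such that $e^Tv=1$ and $A_0v$ is a multiple of $h$. This linear program has $1+(m-1)=m$ equality constraints and a nonnegative objective, and $u$ is feasible for it. It therefore has an optimal solution $v$ with at most $m$ positive components. For this $v$,

$$\delta\le\|A_0v\|=|h^TA_0v|\le\sum_j|a_j^Th|\,v_j\le\sum_j|a_j^Th|\,u_j .\qquad ∎$$

Now let $y\in E_k$, and apply the lemma with $u=x_k$ and $h=y-\bar y$. Its right-hand side is then $\|A^Th\|_1$. The Cauchy–Schwarz inequality, (2) and (3) give

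$$\delta\,(e^Tx_k)\,\|h\|\le\sqrt n\,\|A^Th\|\le\sqrt n\,\gamma_k\le\frac{e^Tx_k}{\sqrt n}\,\gamma_0\exp(-k/5n).$$

Cancelling $e^Tx_k$, we have proved:

**Theorem 3.2.** *For the algorithm of section 1, every $E_k$ contains the $y$-part of every optimal solution of $(D_0)$. If the feasible region of $(P_0)$ is bounded and nondegenerate, then $E_k$ lies in the ball with center $y(z_k)$ and radius*

$$R_k=\frac{\gamma_0}{\delta\sqrt n}\,\exp(-k/5n).$$

*In particular $\rho_k\le R_k$, and $R_{k+n}=\exp(-1/5)\,R_k$.*

The rules for the bound and the step size enter this section only through $z_k\le z_*$ and (3). For any other rules satisfying the weaker estimate (7) of [7], which lacks the divisor $n$ in (3), the theorem holds with $nR_k$ in place of $R_k$.

One point of normalization deserves comment. Although $E_k$ lies in $R^m$, the report [7] speaks of an $n$-dimensional ball. Its formula (22) for the radius is $r_k/(\det AA^T)^{1/2n}$, where $r_k^2$ is the right-hand side in (2), whereas $\rho_k=r_k/(\det AA^T)^{1/2m}$. Theorem 3.2 covers the printed quantity too, because

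$$r_k/(\det AA^T)^{1/2n}=r_k^{1-m/n}\rho_k^{m/n}\le\gamma_k^{1-m/n}R_k^{m/n}.$$

On a bounded feasible region, (3) shows that this is at most a constant times $\exp(-k/5n)$.

If one instead literally equates the volume of $E_k$ with that of a ball in $R^n$, the radius is a fixed multiple of $\rho_k^{m/n}$. Our bound on it then contracts by $\exp(-m/5n)$ every $n$ iterations.

## 4. Examples

We first show that nondegeneracy cannot be deleted from the theorem. Take

$$A_0=(0,1,-1),\qquad g_0=e/3,\qquad c_0=(0,1,1)^T.$$

The feasible region is bounded, $z_*=0$, and $(y,0)$ is dual optimal for every $y\in[-1,1]$. No positive feasible point is optimal, so the algorithm never stops, and (4) forces $\rho_k\ge1$ for all $k$. The potential function nevertheless tends to $-\infty$, so the volume of Ye's ellipsoid in slack space tends to zero. For more on degeneracy and dual ellipsoids, see Anstreicher [2].

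For the second example, let $n$ be divisible by four, and take $A_0=(1,-1,\dots,1,-1)$ and $g_0=e/n$. Let $c_0$ be zero in its first $n/2$ components and one in the rest. Use $z_0=z_*=0$ and $\alpha=1/3$. The feasible region is bounded and nondegenerate, with $\delta=1$.

Suppose $x_k$ equals $a$ on the first half of its components and $b$ on the second. Then $y(0)=0$, $q=c$, and $p$ equals $1/\sqrt n$ on the first half and $-1/\sqrt n$ on the second. By induction every iterate has this form, with $b/a=\theta^k$, where $\theta=(3\sqrt n-1)/(3\sqrt n+1)$. From (2),

$$\rho_k^2=\Big(\frac n2-1\Big)\frac{\theta^{2k}}{1+\theta^{2k}}.$$

Thus $\rho_0/R_0=\sqrt{1-2/n}$, and the leading constant in Theorem 3.2 is asymptotically best possible. Moreover, the ratio of successive volumes tends to $\theta$, which approaches one as $n$ grows. So with the fixed step size, the contraction factor for the literal $n$-dimensional radius of section 3 must depend on the dimensions, although the factor for our bound on $\rho_k$ does not.

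## References

[1] K.M. Anstreicher, "A monotonic projective algorithm for fractional linear programming", *Algorithmica* 1 (1986) 483–498.

[2] K.M. Anstreicher, "Dual ellipsoids and degeneracy in the projective algorithm for linear programming", in J.C. Lagarias and M.J. Todd, eds., *Mathematical Developments Arising from Linear Programming*, Contemporary Mathematics 114, American Mathematical Society (1990).

[3] B.P. Burrell and M.J. Todd, "The ellipsoid method generates dual variables", *Mathematics of Operations Research* 10 (1985) 688–700.

[4] D.M. Gay, "A variant of Karmarkar's linear programming algorithm for problems in standard form", *Mathematical Programming* 37 (1987) 81–90.

[5] M. Kallio, "On gradient projection for linear programming", manuscript, Yale University (1986), as cited in [7].

[6] N. Karmarkar, "A new polynomial-time algorithm for linear programming", *Combinatorica* 4 (1984) 373–395.

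[7] M.J. Todd, "Improved bounds and containing ellipsoids in Karmarkar's linear programming algorithm", Technical Report 721, School of Operations Research and Industrial Engineering, Cornell University (1986); published in *Mathematics of Operations Research* 13 (1988) 650–659.

[8] M.J. Todd and B.P. Burrell, "An extension of Karmarkar's algorithm for linear programming using dual variables", *Algorithmica* 1 (1986) 409–424.

[9] Y. Ye, "Karmarkar's algorithm and the ellipsoid method", *Operations Research Letters* 6 (1987) 177–182.

[10] Y. Ye, "A 'build-down' scheme for linear programming", *Mathematical Programming* 46 (1990) 61–72.

[11] Y. Ye and M. Kojima, "Recovering optimal dual solutions in Karmarkar's polynomial algorithm for linear programming", *Mathematical Programming* 39 (1987) 305–317.

[12] Y. Ye and M.J. Todd, "Containing and shrinking ellipsoids in the path-following algorithm", *Mathematical Programming* 47 (1990) 1–9.
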